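# Sharp Generalization Rates for Gaussian Mixtures on Heavy-Tailed Data via Convex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the training log-likelihood of a Gaussian mixture predict its log-likelihood on new data? We answer this question for arbitrary distributions on $\mathbb R^d$ with $p>2$ finite moments. Telgarsky and Dasgupta proved a uniform deviation bound of order $n^{-1/2+3/p}$ for $p\ge 8$, with a constant that grows with the number of components. We show that, with *no restriction* on the number of components, the worst-case rate is

$$n^{-\min\{1/2,\ p/(p+d),\ 1-2/p\}},$$

with a logarithmic correction where two regimes meet. Our upper and lower bounds match up to constants, corrections included, for every $(p,d)\neq(4,4)$. The lower bounds hold for every estimator of the log-likelihood. Up to logarithmic factors, we also determine the joint dependence on the sample size, the number of components and the smallest allowed variance. The main tool is an entropy bound for the logarithms of Gaussian mixture densities, proved by covering a ball with few cells on which a convex function is nearly affine.

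## 1. Introduction

We study how much a Gaussian mixture can overfit. Mixtures are routinely fitted to data that no mixture generated, by heuristics such as EM whose output is hard to characterize. A useful guarantee should therefore compare training and test log-likelihood *uniformly* over all models with a reasonable fit. Such a guarantee is delicate because the data, the means and the loss are all unbounded.

Telgarsky and Dasgupta (2013) formulated this problem under moment assumptions alone. For $k$ components with covariance spectra in a fixed interval and $p\ge8$ moments, they obtained the rate $n^{-1/2+3/p}$, up to a logarithm and a polynomial in $k$. To our knowledge, the optimal rate, the number of moments it requires and its dependence on $k$ have remained open.

We determine all three. In particular, the deviation is $O(n^{-1/2})$ *uniformly in $k$* if and only if $p>\max\{4,d\}$. No upper bound on the covariances and no lower bound on the mixture weights is needed.

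## 2. Background and Problem Statement

We begin by normalizing the log-likelihood, and then define the two quantities that we bound.

### 2.1 Gaussian Mixtures with a Variance Floor

For $\lambda\in(0,1]$, let $\Theta_k^\lambda$ be the set of mixtures of at most $k$ Gaussians on $\mathbb R^d$ whose covariances satisfy $\Sigma_i\succeq\lambda I$. Let $\Theta_\infty^\lambda$ be the set of all convolutions $G*\mathcal N(0,\lambda I)$ with a probability measure $G$. Since $\mathcal N(\mu,\Sigma)=\mathcal N(\mu,\Sigma-\lambda I)*\mathcal N(0,\lambda I)$, we have $\Theta_k^\lambda\subset\Theta_\infty^\lambda$.

The *cost* of a model $\theta$ with density $\pi_\theta$ is

$$f_\theta(x)=-\lambda\log\big((2\pi\lambda)^{d/2}\pi_\theta(x)\big)=-\lambda\log\int e^{-\|x-\mu\|^2/(2\lambda)}\,dG(\mu).$$

A deviation in log-likelihood is exactly $1/\lambda$ times the deviation in cost.

We include $k$-means as the case $\lambda=0$. There, $\theta\in\Theta_k^0$ is a nonempty finite set of at most $k$ points, and $f_\theta(x)=\frac12\min_{\mu\in\theta}\|x-\mu\|^2$.

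### 2.2 Uniform Deviation under Moment Assumptions

Fix $p>2$ and let $\mathcal P_p$ be the set of distributions on $\mathbb R^d$ with $\mathbb E\|X\|^p\le1$. Any finite moment bound and any variance floor can be brought to this form by rescaling. Let $P_n$ be the empirical measure of i.i.d. samples $X_1,\dots,X_n\sim P$, and write $Pf=\int f\,dP$.

Sending a mean to infinity can make the deviation arbitrarily large. Following Telgarsky and Dasgupta (2013), we therefore consider models whose training cost or test cost is below a fixed threshold $b\ge2$. For comparison, the single Gaussian $\mathcal N(0,\lambda I)$ has test cost at most $1/2$.

**Definition 1** *The uniform deviation is*

$$\Delta_n=\sup\big\{|P_nf_\theta-Pf_\theta|:\ \theta\in\Theta_k^\lambda,\ \min(Pf_\theta,P_nf_\theta)\le b\big\}.$$

*The worst-case deviation and the minimax deviation are*

$$\mathfrak D_n=\sup_{P\in\mathcal P_p}\mathbb E\Delta_n,\qquad \mathfrak M_n=\inf_{\hat L}\sup_{P\in\mathcal P_p}\mathbb E\sup_{\theta:\,Pf_\theta\le b}|\hat L(\theta)-Pf_\theta|,$$

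*where $\hat L$ ranges over all estimators of the function $\theta\mapsto Pf_\theta$ from $n$ samples.*

Clearly $\mathfrak M_n\le\mathfrak D_n$. If $\hat\theta$ has training cost at most $b$ and within $\eta$ of the smallest training cost, then its test cost is within $\eta+2\Delta_n$ of the smallest test cost.

## 3. Rates for an Unbounded Number of Components

We first explain why the usual tools fall short, and then state the main result.

### 3.1 Limits of the Standard Approaches

One approach is to count parameters. For $p\ge4$, the weak triangle inequality and the $O(k^4d^4)$ pseudo-dimension bound of Lucic et al. (2018), combined with a standard maximal inequality, give $O(k^2d^2/\sqrt n)$ for bounded spectra. This has the right order for fixed $k$, but says nothing once $k\ge n^{1/4}$.

A second approach uses the convexity of $\|x\|^2/2-f_\theta(x)$. It removes $k$, but for $d\ge5$ it cannot give a rate better than $n^{-2/d}$.

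A third approach uses the known covers of Gaussian mixture densities, which have small *additive* error. On a ball of radius $R$ the density can be as small as $e^{-cR^2}$. At that precision the logarithm of the size of these covers is of order $R^{2d}$ or more.

### 3.2 Sharp Rates via Flat Cells

Let $\gamma=\min\{\frac12,\frac p{p+d},1-\frac2p\}$ and

$$\ell_n=\begin{cases}\sqrt{\log n}&\text{if }p=\max\{4,d\},\\ (\log n)^{2/d}&\text{if }d\ge5\text{ and }p=2d/(d-2),\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2** *Let $k=\infty$, $\lambda\in(0,1]$ and $n\ge2$. There are $c,C>0$, depending only on $p,d,b,\lambda$, such that*

$$c\,\ell_n\,n^{-\gamma}\le\mathfrak M_n\le\mathfrak D_n\le C\,\ell_n\,n^{-\gamma},$$

*except that for $(p,d)=(4,4)$ the upper bound has one more factor $\log n$.*

Each exponent has its own cause.

- The bulk of the distribution contributes $n^{-1/2}$.
- An atom of mass $1/n$ at distance $n^{1/p}$ contributes $n^{-(1-2/p)}$.
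- At radius $R=n^{1/(p+d)}$ there is room for about $R^d$ well-separated atoms of mass $1/n$. A large mixture can memorize which of them were sampled, which contributes $n^{-p/(p+d)}$.

For the upper bound, we show that the costs have entropy $O(R^d\log^{d+1}(e/\eta))$ on a ball of radius $R$ at precision $\eta\le1$. Convexity first determines a cost up to a constant error. The ball is then covered by $O(R^d)$ parallelepipeds, adapted to this rough approximation, on which the convex part of the cost is nearly affine. On each of them the tilted density is analytic and bounded above and below, so a few Taylor coefficients determine it to small *relative* error. Chaining over dyadic shells finishes the argument.

The proofs are in the appendices. All our upper bounds hold for the $L^{p/2}$ norm of $\Delta_n$. Hence they hold with probability $1-\delta$ after multiplication by $\delta^{-2/p}$. The lower bounds use only finite mixtures with covariance $\lambda I$, so they also apply when the spectra are bounded above.

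## 4. Dependence on the Number of Components and the Variance

The same argument describes the transition from few to many components. Let $\beta=(\frac12-\frac2d)_+$ and

$$\rho(n,k,\lambda)=\max_{1\le R\le n^{1/p}}\ \frac{R^{2-p/2}}{\sqrt n}\,\min\Big\{k,\ \Big(\frac{R^2}{\lambda}\Big)^{d/2},\ \frac n{R^p}\Big\}^{\beta},$$

where the middle entry is infinite for $\lambda=0$.

**Theorem 3** *There are $c,C>0$, depending only on $p,d,b$, such that for all $n\ge1$, $1\le k\le\infty$ and $\lambda\in[0,1]$,*

$$c\,\rho(n,k,\lambda)\le\mathfrak M_n\le\mathfrak D_n\le C\Lambda\,\rho\big(n,k\log(ek),\lambda\big).$$

*Here $\Lambda=1$ if $d\le3$ and $p\ne4$, or if $d\ge5$ and $p\notin\{4,d,\frac{2d}{d-2}\}$. Otherwise $\Lambda=\log^2(en)$.*

The maximum defining $\rho$ is attained at an endpoint or where two entries of the minimum coincide. Evaluating it gives the following values.

| | $k_*$ | $2<p\le4$ | $p\ge4$ |
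|---|---|---|---|
| Mixtures ($\lambda=1$) | $\min\{k,n^{d/(p+d)}\}$ | $n^{2/p-1}k_*^{(1-2/p-2/d)_+}$ | $\sqrt{k_*^{(1-p/d)_+}/n}$ |
| $k$-means ($\lambda=0$) | $\min\{k,n\}$ | $n^{2/p-1}k_*^{(1-2/p-2/d)_+}$ | $\sqrt{k_*^{(1-4/d)_+}/n}$ |

In particular $\rho(n,\infty,1)=n^{-\gamma}$. Moments beyond the fourth reduce the dependence on $k$ for mixtures, but not for $k$-means.

The constants above may grow rapidly with $d$. For few components in high dimension, the next bound is more useful.

**Theorem 4** *Let $\lambda\in[0,1]$ and $D=kd^2\log(ek)\le n$. If $p\neq4$, then $\mathfrak D_n\le C(D/n)^{\min\{1/2,\,1-2/p\}}$, where $C$ depends only on $p$ and $b$. For $p=4$ the same holds with a factor $\log(en)$.*

## 5. Related Work

### 5.1 Deviation Bounds for Clustering

The closest work is that of Telgarsky and Dasgupta (2013), who treat both mixtures and $k$-means. For $k$-means, Bachem et al. (2017) improved their rate to $\sqrt{kd\log k/n}$ under four moments. Klochkov et al. (2021) bound the excess distortion of robust quantizers under two moments, which is a different quantity from the uniform deviation.

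For bounded data in fixed dimension, Bartlett et al. (1998) placed the minimax excess distortion of $k$-means between $\sqrt{k^{1-4/d}/n}$ and $\sqrt{k^{1-2/d}\log n/n}$. For $d\ge5$, Theorem 3 shows that empirical risk minimization attains their lower bound up to a power of $\log k$.

### 5.2 Entropy of Mixtures and Convex Functions

Additive covers of Gaussian mixture densities were developed by Ghosal and van der Vaart (2001), Zhang (2009), and Saha and Guntuboyina (2020) for correctly specified models. Ghosh et al. (2026) analyze the log-likelihood itself when the data come from a mixture with a compactly supported mixing measure.

The use of the entropy bound of Bronshtein (1976) for quadratic costs is familiar from optimal transport (Chizat et al., 2020), as is the decomposition into dyadic shells (Fournier and Guillin, 2015). Our cells are a version of Macbeath regions, for which Arya et al. (2017) proved a packing bound of the same order. We give a short direct proof of the version we need. It counts cells by a phase-space volume, in the spirit of the Holmes–Thompson volume used by Vernicos and Walsh (2021). The new step is to combine such cells with the analyticity of the mixture density.

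## 6. Conclusion

We have determined the worst-case rate at which the log-likelihood of Gaussian mixtures converges uniformly under moment assumptions. In expectation, the sample average attains the optimal exponent, and with more than $\max\{4,d\}$ moments the number of components does not affect the rate.

Some logarithmic gaps remain: the case $(p,d)=(4,4)$ of Theorem 2, and the factors $\log(ek)$ and $\Lambda$ in Theorem 3. We have also not determined the optimal dependence of the constants on $d$.

## Appendix A. Upper Bounds

We write $B_R$ for the closed ball of radius $R$ about the origin, $Q=[-1,1]^d$, and $|S|$ for the volume of a set $S$. Unless stated otherwise, $c$ and $C$ depend only on $p,d,b$. Expectations of suprema are outer expectations where necessary.

### A.1 Reduction to a Class with a Quadratic Envelope

Part (b) of the next lemma is the weak triangle inequality of Lucic et al. (2018, Lemma 6). Their argument applies to any mixing measure.

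**Lemma 5** *Let $\lambda\in[0,1]$ and $\theta\in\Theta_\infty^\lambda$.*

*(a) The function $h_\theta(x)=\|x\|^2/2-f_\theta(x)$ is convex.*

*(b) For all $x,y$, we have $0\le f_\theta(x)\le2f_\theta(y)+\|x-y\|^2$.*

**Proof** For $\lambda>0$,

$$h_\theta(x)=\lambda\log\int e^{\langle x,\mu\rangle/\lambda}\,e^{-\|\mu\|^2/(2\lambda)}\,dG(\mu),\tag{1}$$

which is convex by Hölder's inequality. For $\lambda=0$, $h_\theta$ is a maximum of affine functions.

Nonnegativity is clear from the definition. The inequality $\frac12\|x-\mu\|^2\le\|x-y\|^2+\|y-\mu\|^2$ proves (b) for $\lambda=0$. For $\lambda>0$, together with Jensen's inequality, it gives

$$e^{-f_\theta(x)/\lambda}\ge e^{-\|x-y\|^2/\lambda}\int e^{-\|y-\mu\|^2/\lambda}\,dG(\mu)\ge e^{-\|x-y\|^2/\lambda}\,e^{-2f_\theta(y)/\lambda}.\qquad∎$$

Set $b_0=4b+4$ and $b_1=2b_0+1$, and define

$$\mathcal F=\{f_\theta:\theta\in\Theta_k^\lambda,\ f_\theta(0)\le b_0\},\qquad Z=\sup_{f\in\mathcal F}|P_nf-Pf|.$$

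By Lemma 5, every $f_\theta\in\mathcal F$ satisfies

$$0\le f_\theta(x)\le2b_0+\|x\|^2,\qquad|h_\theta(x)|\le2b_0+\|x\|^2.\tag{2}$$

The class is separable for locally uniform convergence. By (2), the supremum in $Z$ may thus be restricted to a countable subclass.

**Lemma 6** *For $P\in\mathcal P_p$, we have $\|\Delta_n\|_{L^{p/2}}\le C(\mathbb EZ+n^{2/p-1})$, where $C$ depends only on $p$ and $b$.*

**Proof** Let $\mathcal E$ be the event that at least half of the sample lies in $B_2$. If $Pf_\theta\le b$, averaging Lemma 5(b) over $y\sim P$ gives $f_\theta(0)\le2b+1$. If $P_nf_\theta\le b$ and $\mathcal E$ holds, then some $X_i\in B_2$ has $f_\theta(X_i)\le2b$, so $f_\theta(0)\le b_0$. Thus $\Delta_n\le Z$ on $\mathcal E$.

On any sample, the same averaging shows that every $\theta$ in the definition of $\Delta_n$ has $f_\theta(0)\le2b+1+P_n\|x\|^2$. Hence $\Delta_n\le C(1+P_n\|x\|^2)$. Since $P(\|X\|>2)\le1/4$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c\mid X_1)\le Ce^{-cn}$. By Minkowski's inequality,

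$$\|\Delta_n1_{\mathcal E^c}\|_{L^{p/2}}\le C\big\|(1+\|X_1\|^2)1_{\mathcal E^c}\big\|_{L^{p/2}}\le Ce^{-cn}.$$

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) states that for independent Banach-valued $Y_i$ and $q>1$,

$$\Big(\mathbb E\big\|\textstyle\sum_iY_i\big\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\big\|\sum_iY_i\big\|+\big(\mathbb E\max_i\|Y_i\|^q\big)^{1/q}\Big).$$

Apply it with $q=p/2$ and $Y_i=((f(X_i)-Pf)/n)_{f\in\mathcal F}$ in the supremum norm. By (2), the last term is at most $Cn^{2/p-1}$. ∎

### A.2 Covering a Ball by Flat Cells

We use three classical facts (Schneider, 2014). Let $S$ be a convex body in $\mathbb R^d$, and let $M$ be an origin-symmetric convex body with polar $M^\circ$.

- Rogers–Shephard: $|S-S|\le4^d|S|$.
- Mahler: $|M||M^\circ|\ge4^d/(d!)^2$.
- By John's theorem, some invertible linear map $V$ satisfies $VQ\subset M\subset d\,VQ$.

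**Lemma 7** *Let $r\ge1$, and let $h:\mathbb R^d\to\mathbb R$ be convex and differentiable with $|h(x)|\le c_0(r^2+\|x\|^2)$. There are at most $C(d,c_0)\,r^d$ invertible affine maps $T_i$, and affine functions $l_i$, such that the sets $T_i(Q/2)$ cover $B_r$, each $T_i(Q)$ lies in $B_{3r}$, and $0\le h-l_i\le1$ on $T_i(Q)$.*

**Proof** Let $g=h+\|\cdot\|^2/2$ and define

$$D_x(u)=g(x+u)-g(x)-\langle\nabla g(x),u\rangle,\qquad S_x=\{u:D_x(u)\le1\},\qquad M_x=S_x\cap(-S_x).$$

The function $D_x$ is convex, vanishes at $0$, and is at least $\|u\|^2/2$. So $S_x$ and $M_x$ are convex bodies in $B_{\sqrt2}$ with $0$ in their interior.

*Step 1: a set of small volume.* Consider the closed set

$$W=\{(x,y)\in B_{2r}\times\mathbb R^d:\ g(z)\ge g(x)+\langle y,z-x\rangle-1\text{ for all }z\}.$$

Taking $z=x+ry/\|y\|$ shows that $\|y\|\le Cr$ on $W$. Suppose $(x,y),(x',y')\in W$ and $x+y=x'+y'$. Adding the defining inequalities at $z=x'$ and $z=x$ gives

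$$\|x-x'\|^2=\langle y'-y,x-x'\rangle\le2.$$

The volume-preserving map $(x,y)\mapsto(x,x+y)$ therefore sends $W$ to a set whose second coordinate lies in $B_{Cr}$, with fibers of diameter at most $\sqrt2$. Hence $|W|\le Cr^d$.

*Step 2: small cells have large fibers.* For $x\in B_{2r}$ let $W_x=\{y:(x,y)\in W\}$. By convexity, $u/\max\{1,D_x(u)\}\in S_x$ for every $u$. Thus every $v\in S_x^\circ$ satisfies $\langle v,u\rangle\le1+D_x(u)$ for all $u$. This says that $\nabla g(x)+S_x^\circ\subset W_x$.

Moreover, $M_x^\circ=\operatorname{conv}(S_x^\circ\cup-S_x^\circ)\subset S_x^\circ-S_x^\circ$. The Rogers–Shephard and Mahler inequalities give

$$|W_x|\ge|S_x^\circ|\ge4^{-d}|M_x^\circ|\ge c/|M_x|.\tag{3}$$

*Step 3: cells vary slowly.* Let $z=x+u$, and let $u,v\in\frac12M_x$. Then

$$D_z(v)+D_z(-v)=D_x(u+v)+D_x(u-v)-2D_x(u)\le2.$$

So $D_z(\pm v/2)\le1$, and therefore $\frac14M_x\subset M_z$. If $u\in\frac18M_x$, then $-u\in\frac12M_z$, and we may exchange $x$ and $z$. Hence

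$$z\in x+\tfrac18M_x\quad\Longrightarrow\quad\tfrac14M_x\subset M_z\subset4M_x.\tag{4}$$

*Step 4: packing and covering.* Let $\kappa=1/(34d)$. Suppose that $x_i\in B_r$ and that the sets $U_i=x_i+\kappa M_{x_i}\subset B_{2r}$ are disjoint. By (3) and (4),

$$\int_{U_i}|W_z|\,dz\ge c(\kappa/4)^d.$$

By Step 1 there are at most $Cr^d$ such sets. Take a maximal family.

For any $x\in B_r$, the set $x+\kappa M_x$ meets some $U_i$ at a point $z$. By (4), $M_x\subset4M_z\subset16M_{x_i}$, so $x\in x_i+17\kappa M_{x_i}$. Choose $V_i$ with $V_iQ\subset M_{x_i}\subset d\,V_iQ$, and set $T_i(u)=x_i+V_iu$. Then $x\in T_i(Q/2)$ and $T_i(Q)\subset B_{3r}$. The tangent $l_i$ to $h$ at $x_i$ satisfies $0\le(h-l_i)(x_i+u)\le D_{x_i}(u)\le1$ for $u\in M_{x_i}$. ∎

### A.3 Entropy of Log-Densities

For $R\ge1$, let $H_R(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\{f/R^2:f\in\mathcal F\}$ in the supremum norm on $B_R$.

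**Lemma 8** *For $\varepsilon\in(0,1]$ the following bounds hold.*

*(i) $H_R(\varepsilon)\le C\varepsilon^{-d/2}$.*

*(ii) If $\lambda>0$ and $N=(R^2/\lambda)^{d/2}$, then $H_R(\varepsilon)\le CN\log^{d+1}(e+N^{-2/d}/\varepsilon)$.*

*(iii) If $k<\infty$, then $H_R(\varepsilon)\le Ckd^2\log(ek/\varepsilon)$, where $C$ depends only on $b$.*

**Proof** (i) Bronshtein (1976) proved that the convex, $1$-Lipschitz functions from $Q$ to $[-1,1]$ have supremum-norm entropy $O_d(\varepsilon^{-d/2})$. By (2), the convex functions $u\mapsto h_\theta(Ru)/R^2$ are bounded by $C$ on $2Q$. They are therefore $C$-Lipschitz on $Q$, and the claim follows.

(ii) Put $r=R/\sqrt\lambda\ge1$, so that $N=r^d$. Consider the functions $h(x)=h_\theta(\sqrt\lambda x)/\lambda$. By (1), each $e^h$ is the Laplace transform of a positive measure and is finite everywhere. By (2), $|h(x)|\le2b_0r^2+\|x\|^2$. We must cover these functions on $B_r$ at precision $\eta=\varepsilon r^2$.

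By (i) at radius $3R$ and precision $1/(18r^2)$, they can be split into $\exp(Cr^d)$ groups of diameter at most $1$ on $B_{3r}$. Fix a group, and apply Lemma 7 to one of its members. For *every* member $h$ and every cell $i$, the function

$$F(u)=\exp\big((h-l_i)(T_iu)\big)$$

takes values in $[e^{-1},e^2]$ on $Q$.

The function $F$ is again an everywhere finite Laplace transform of a positive measure. So it extends to an entire function with $|F(\zeta)|\le F(\operatorname{Re}\zeta)$. In particular $|F|\le e^2$ on the unit polydisc. By Cauchy's estimate, all its Taylor coefficients at $0$ lie in $[-e^2,e^2]$.

Round the $m^d$ coefficients with multi-index in $\{0,\dots,m-1\}^d$ down to multiples of $2^{-m}$. Two functions $F$ with the same rounded coefficients differ on $Q/2$ by at most

$$2^d2^{-m}+2e^2d\,2^d2^{-m}.$$

Their logarithms differ by at most $e$ times this amount, which is below $\eta$ for some $m\le C\log(e+1/\eta)$. Each cell has at most $\exp(Cm^{d+1})$ possible lists of rounded coefficients. Specifying the group and the lists of its $Cr^d$ cells determines $h$ to within $\eta$ on $B_r$. This proves (ii).

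(iii) For $\lambda>0$ we can write

$$f=-\lambda\log\sum_ie^{-q_i/\lambda},\qquad q_i(x)=\tfrac12(x-\mu_i)^T\lambda\Sigma_i^{-1}(x-\mu_i)+c_i,$$

with $c_i\ge0$ and $\lambda\Sigma_i^{-1}\preceq I$. For $\lambda=0$ we have $f=\min_iq_i$ with $q_i(x)=\frac12\|x-\mu_i\|^2$. In both cases $0\le q_i(x)\le2q_i(y)+\|x-y\|^2$.

Let $t=\log(4k/\varepsilon)$, and discard every $q_i$ that is at least $(b_1+t)R^2$ throughout $B_R$. On $B_R$ we have $f\le b_1R^2$. For $\lambda=0$, discarding therefore has no effect there. For $\lambda>0$, each discarded term is at most $\frac\varepsilon{4k}e^{-f/\lambda}$, so $f$ changes by at most $\varepsilon/2$.

Every remaining $q_i$ is bounded by $(2b_1+2t+4)R^2$ on $B_R$. Quadratic polynomials form a space of dimension at most $3d^2$, so those obeying this bound have an $(\varepsilon R^2/2)$-net of size $(Ct/\varepsilon)^{3d^2}$. Replacing each $q_i$ by a net point changes $f$ by at most $\varepsilon R^2/2$. Counting the choices of at most $k$ net points proves (iii). ∎

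### A.4 Chaining over Dyadic Shells

Let $K=k\log(ek)$ and $J_R=\min\{K,(R^2/\lambda)^{d/2}\}\ge1$. For $t\ge1$, put $\psi(t)=t^\beta$ if $d\ne4$, and $\psi(t)=1+\frac12\log t$ if $d=4$. Define

$$\varphi_R(t)=\begin{cases}t&\text{if }0\le t\le1,\\ \sqrt t\,\psi(\min\{J_R,t\})&\text{if }t\ge1.\end{cases}$$

The function $\varphi_R$ is nondecreasing and $\varphi_R(t)/t$ is nonincreasing. Hence

$$\varphi_R(s)\le(1+s/t)\,\varphi_R(t)\qquad\text{for }s\ge0,\ t>0.\tag{5}$$

In sums, $R$ ranges over $1,2,4,\dots$. The shells are $A_1=B_1$ and $A_R=B_R\setminus B_{R/2}$ for $R\ge2$. Let $a_R=R^pP(A_R)$. The moment bound gives $\sum_Ra_R\le1+2^p$.

**Lemma 9** *For $P\in\mathcal P_p$,*

$$\|\Delta_n\|_{L^{p/2}}\le Cn^{2/p-1}+C\sum_{R\le n^{1/p}}\frac{R^2}n\,\varphi_R\big(na_RR^{-p}\big).\tag{6}$$

**Proof** For finite $k$ we have $k\log(ek/\varepsilon)\le CK\log(e+K^{-2/d}/\varepsilon)$. Thus, whenever $J_R$ is finite, Lemma 8(ii) and (iii) give

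$$H_R(\varepsilon)\le CJ_R\log^{d+1}\big(e+J_R^{-2/d}/\varepsilon\big).\tag{7}$$

Fix $x_1,\dots,x_m\in B_R$, and let $\sigma_i$ be independent random signs. Dudley's entropy bound states that, for every $\alpha\in[0,1]$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le m}\sigma_if(x_i)\Big|\le CR^2\Big(\alpha m+\sqrt m\int_\alpha^{b_1}\sqrt{1+H_R(\varepsilon)}\,d\varepsilon\Big),\tag{8}$$

with an absolute constant $C$. By Lemma 8(i), the integral over $[t^{-2/d},b_1]$ is at most $C\psi(t)$ for every $t\ge1$.

If $m\le J_R$, take $\alpha=m^{-2/d}$ and note that $\alpha m\le\sqrt m\,\psi(m)$. If $m>J_R$, take $\alpha=0$. By (7), the integral over $[0,J_R^{-2/d}]$ is then at most $CJ_R^{1/2-2/d}\le C\psi(J_R)$. In both cases (8) is at most $CR^2\varphi_R(m)$.

Let $m_R$ be the number of samples in $A_R$. By symmetrization, splitting the sum over shells, and (5),

$$\mathbb EZ\le\frac Cn\sum_RR^2\,\mathbb E\varphi_R(m_R)\le\frac Cn\sum_RR^2\,\varphi_R(na_RR^{-p}).$$

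Since $\varphi_R(t)\le t$, the terms with $R>n^{1/p}$ sum to at most $Cn^{2/p-1}$. Lemma 6 completes the proof. ∎

**Proof of the upper bound in Theorem 3** Taking $R=n^{1/p}$ shows that $\rho\ge n^{2/p-1}$. By (5) and $a_R\le C$, each summand in (6) is at most a constant times

$$T(R)=R^{2-p/2}\,n^{-1/2}\,\psi\big(\min\{K,(R^2/\lambda)^{d/2},nR^{-p}\}\big).$$

There are $O(\log(en))$ summands, and $T(R)\le\log(en)\,\rho(n,K,\lambda)$. This gives the bound with $\Lambda=\log^2(en)$.

For $d\ne4$, $\log T$ is a concave piecewise linear function of $\log R$. If $d\le3$, its slope is $(4-p)/2$. If $d\ge5$, its slopes are among

$$\frac{d-p}2,\qquad\frac{4-p}2,\qquad2-p+\frac{2p}d.\tag{9}$$

When no slope vanishes, $T$ decays geometrically on both sides of its maximum. The sum is then at most $C\rho(n,K,\lambda)$. ∎

**Proof of the upper bound in Theorem 2** Constants may now depend on $\lambda$, so $\rho(n,\infty,\lambda)\asymp n^{-\gamma}$. Since $K=\infty$, the middle slope in (9) does not occur. The preceding proof therefore covers every case with $d\ne4$ in which $\ell_n=1$. Four cases remain.

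- Let $d=4$ and $p\neq4$. For $p>4$ we have $T(R)\le CR^{2-p/2}n^{-1/2}\log(eR)$, which sums to $O(n^{-1/2})$. For $p<4$ we have $T(R)\le R^{2-p/2}n^{-1/2}\log(enR^{-p})$, which sums to $O(n^{2/p-1})$.
- Let $p=\max\{4,d\}$ and $d\ne4$. Since $\varphi_R(t)\le\sqrt t\,\psi(J_R)$, each summand in (6) is at most $C\sqrt{a_R/n}$. By Cauchy–Schwarz, the sum is at most $C\sqrt{\log n/n}$.
- Let $p=d=4$. The previous argument applies with the additional factor $\psi(J_R)\le C\log n$.
- Let $d\ge5$ and $p=2d/(d-2)$, so that $\gamma=2/d$. Since $\varphi_R(t)\le t^{1-2/d}$, each summand is at most $a_R^{1-2/d}n^{-2/d}$. By Hölder's inequality, the sum is at most $C(\log n/n)^{2/d}$. ∎

**Proof of Theorem 4** Here constants depend only on $p$ and $b$. By (2), Lemma 8(iii) and the choice $\alpha=0$, the left side of (8) is at most $CR^2\min\{m,\sqrt{Dm}\}$. This is concave in $m$, so symmetrization and Jensen's inequality give

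$$\mathbb EZ\le C\sum_R\min\big\{R^{2-p},\ R^{2-p/2}\sqrt{D/n}\big\}.$$

Split the sum at $R=(n/D)^{1/p}$. For $p\neq4$ both parts are geometric, with total at most $C(D/n)^{\min\{1/2,1-2/p\}}$. For $p=4$ the first part has $O(\log(en))$ equal terms. Now apply Lemma 6. ∎

## Appendix B. Lower Bounds

We hide independent signs in the masses of well-separated pairs of points, and apply Assouad's method. A construction with pairs at a single scale was used for $k$-means by Bartlett et al. (1998).

**Lemma 10** *Let $\mathcal R\subset[1,\infty)$ be a set of $L$ radii, any two of which differ by a factor of at least $9$. For each $R\in\mathcal R$, let $j_R$ be an integer with*

$$1\le j_R\le\min\{(R^2/\lambda)^{d/2},\ nR^{-p}/L\}.$$

*Assume that $J=\sum_Rj_R<k$. If $L>1$, assume also that $\min\mathcal R\ge\sqrt{\log(2J)}$. Then*

$$\mathfrak M_n\ge\frac c{\sqrt{Ln}}\sum_{R\in\mathcal R}R^{2-p/2}\,j_R^{1/2-2/d}.\tag{10}$$

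*Moreover, $\mathfrak M_n\ge cR^{2-p/2}/\sqrt n$ for every $k\ge1$ and every $R\in[1,n^{1/p}]$.*

**Proof** Choose $A=A(d)\ge4$ such that $\sum_{y\in Y\setminus\{x\}}e^{-A\|x-y\|^2/4}\le\frac12$ for every $1$-separated set $Y$ and every $x\in Y$. This is possible because $Y$ has at most $(2t+1)^d$ points within distance $t$ of $x$.

*Points.* For $R\in\mathcal R$, put $s_R=\sqrt A\,R\,j_R^{-1/d}\ge\sqrt{A\lambda}$ and $m=\lceil(2j_R)^{1/d}\rceil$. Select $j_R$ disjoint pairs from the grid $s_R\{m+1,\dots,2m\}^d$. The norms of these points lie between $s_R+\sqrt{Ad}\,R$ and $8\sqrt{Ad}\,R$. So each of them is at distance at least $s_R$ from the origin and from all other selected points, including those of other radii.

Every selected point satisfies $\|x\|^2\ge4\lambda\log(2J)$. For $L>1$ this follows from the assumption on $\min\mathcal R$. For $L=1$ it follows from $\|x\|^2\ge dm^2s_R^2\ge4\lambda\log(m^d)$.

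*Distributions.* Enumerate the pairs as $(x_i^+,x_i^-)$ for $i\le J$. For a pair of radius $R$, set

$$s_i=s_R,\qquad w_i=\frac{(8\sqrt{Ad}\,R)^{-p}}{Lj_R},\qquad\alpha_i=\frac14\sqrt{\frac{Lj_RR^p}n}\le\frac14.$$

For $\sigma\in\{\pm1\}^J$, let $P_\sigma$ put mass $w_i(1\pm\alpha_i\sigma_i)/2$ on $x_i^\pm$, and the remaining mass on the origin. Then $P_\sigma\in\mathcal P_p$.

If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then

$$\mathrm{KL}(P_\sigma^n\,\|\,P_{\sigma'}^n)=nw_i\alpha_i\log\frac{1+\alpha_i}{1-\alpha_i}\le3nw_i\alpha_i^2\le\frac3{16}.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniformly random $\sigma$, every estimator of $\sigma_i$ errs with probability at least $1/4$.

*Models.* Let $\theta_\sigma$ have a component of weight $1/2$ at the origin, and a component of weight $1/(2J)$ at each lighter point $x_i^{-\sigma_i}$. All covariances are $\lambda I$. For $\lambda=0$, take the same centers. Write $f_\sigma$ for the cost. Since $f_\sigma(x)\le\|x\|^2/2+\lambda\log2$, each of these models has test cost at most $b$ under every $P\in\mathcal P_p$.

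We claim that

$$f_\sigma(x_i^{\sigma_i})-f_\sigma(x_i^{-\sigma_i})\ge s_i^2/4.\tag{11}$$

For $\lambda=0$ this is immediate. For $\lambda>0$, we have $e^{-f_\sigma/\lambda}\ge1/(2J)$ at $x_i^{-\sigma_i}$. The point $x=x_i^{\sigma_i}$ is at distance at least $s_i$ from every center. Summing over the nonzero centers $z$, we get

$$e^{-f_\sigma(x)/\lambda}\le e^{-s_i^2/(4\lambda)}\Big(\frac12e^{-\|x\|^2/(4\lambda)}+\frac1{2J}\sum_ze^{-\|x-z\|^2/(4\lambda)}\Big)\le\frac{e^{-s_i^2/(4\lambda)}}{2J}.$$

This proves (11). It follows that for all $\sigma,\sigma'$,

$$|P_\sigma f_\sigma-P_{\sigma'}f_\sigma|\ge\frac14\sum_{i:\,\sigma_i\ne\sigma_i'}\alpha_iw_is_i^2.\tag{12}$$

*Reduction to testing.* Given an estimator $\hat L$, let $\mathrm{err}(\sigma)=\max_\tau|\hat L(\theta_\tau)-P_\sigma f_\tau|$, and let $\hat\sigma$ minimize this quantity. By the triangle inequality, $|P_\sigma f_\sigma-P_{\hat\sigma}f_\sigma|\le2\,\mathrm{err}(\sigma)$. Using (12) and averaging over $\sigma$ gives

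$$\mathfrak M_n\ge\frac1{32}\sum_i\alpha_iw_is_i^2.$$

Substituting the parameters yields (10).

For the last assertion, use the single pair $(Re_1,0)$ with $s_1=R$, $w_1=R^{-p}$ and $\alpha_1=\frac14\sqrt{R^p/n}$. For both signs, take the one-component model with cost $\|x\|^2/2$. The divergence bound and (12) still hold, so the same reduction applies. ∎

**Proof of the lower bound in Theorem 3** Let $R$ attain the maximum defining $\rho$, and put $t=\min\{k,(R^2/\lambda)^{d/2},nR^{-p}\}$. If $d\ge5$ and $t\ge2$, apply (10) with $\mathcal R=\{R\}$ and $j_R=\lfloor t/2\rfloor$. Otherwise $t^\beta\le\sqrt2$, and the last assertion of Lemma 10 suffices. ∎

**Proof of the lower bound in Theorem 2** Theorem 3 gives $\mathfrak M_n\ge cn^{-\gamma}$. It remains to obtain the factor $\ell_n$, and we may assume that $n$ is large. In both cases below, $L\asymp\log n$ and $J\le n$, and the hypotheses of Lemma 10 hold for large $n$.

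Suppose that $p=\max\{4,d\}$. Let $\mathcal R$ be the powers of $9$ in $[n^{1/(8p)},n^{1/(4p)}]$. Take $j_R=1$ if $d\le4$, and $j_R=\lfloor R^d\rfloor$ if $d\ge5$. Each summand in (10) is at least a constant, so $\mathfrak M_n\ge c\sqrt{L/n}$.

Suppose that $d\ge5$ and $p=2d/(d-2)$. Let $\mathcal R$ be the powers of $9$ in $[n^{1/(p+d)},n^{1/(p+1)}]$, and take $j_R=\lfloor nR^{-p}/L\rfloor$. Each summand in (10) is at least $c(n/L)^{1/2-2/d}$, so $\mathfrak M_n\ge c(L/n)^{2/d}$. ∎
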